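# Coverings in the Support of a Graph Weighted Model: Sharp Bounds and a Threshold for Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph weighted models (GWMs) assign a value to a graph by contracting a tensor network. They are known to approximate every distribution on a polarized family in which no graph covers another. We ask how many coverings a model is forced to charge. We prove that if a model with $d$ states is nonzero on one $n$-fold covering of a graph with $k\ge1$ independent cycles, then it is nonzero on a uniformly random $n$-fold covering with probability at least $n^{-2d}d^{-(k-1)n}$. The weights may be negative or complex, and the exponential rate is optimal for all $d$ and $k$. We then show that, for polarized families, covering-freeness can be replaced by an exponential bound on the number of coverings. This gives density on every polarized family that excludes a minor. No superexponential bound suffices.

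## 1 Introduction

This paper studies the values that a Graph Weighted Model (GWM) takes on the coverings of a graph. These models were introduced by Bailly, Denis and Rabusseau [3]. Bailly and Rabusseau [4] proposed them as a class of probability distributions, supported by a density result for *polarized, covering-free* families. The second hypothesis is restrictive: it already fails for circular strings and for toric grids.

Coverings are excluded because a model that charges a graph tends to charge its coverings as well. For nonnegative weights this is clear, since a configuration of states lifts to every covering. With signed weights, configurations can cancel, and one may hope to cancel almost all coverings. A trace argument in [3] shows that one cannot cancel all of them. Invariant theory characterizes the models that vanish on all coverings of a one-vertex graph (Acuaviva et al. [1]) or on all graphs (Cai and Young [5]). These results produce graphs with a nonzero value, but they do not say how large a share such graphs have.

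Our two main results are the following.

- **The extent of cancellation.** Let $G$ have $k\geq1$ independent cycles. A complex GWM with $d$ states either vanishes on all $n$-fold coverings of $G$, or is nonzero on a fraction at least $n^{-2d}d^{-(k-1)n}$ of them (Theorem 1). Its mean absolute value on these coverings has upper growth rate at least $|f(G)|/d^k$ (Theorem 2). Both rates are optimal. Moreover, a model that charges $G$ charges some covering of every covering of $G$ (Theorem 3).
- **The threshold for density.** GWM distributions are dense on every polarized family in which each graph has at most exponentially many $n$-fold coverings. In contrast, there are polarized families of arbitrarily slow superexponential growth that carry no GWM distribution at all (Theorem 4 and Corollary 1).

Section 2 gives the definitions and two extremal examples. Section 3 proves the bounds on coverings, and Section 4 treats density.

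**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathfrak S_n$ is the symmetric group. A word $x\in[d]^n$ is viewed as a map $[n]\to[d]$. Vectors and matrices are bold, $\mathbf e_a$ is a standard basis vector, and higher order tensors are calligraphic. The support of a function is the set on which it is nonzero.

## 2 Graph Weighted Models and Coverings

### 2.1 Definitions

Let $O$ be a finite alphabet in which each symbol $o$ has an arity $n_o\ge1$. A graph $G=(V,E,\ell)$ has a finite vertex set $V$, a labeling $\ell:V\to O$, and a partition $E$ into pairs of the ports $(v,i)$, $i\in[n_{\ell(v)}]$. Graphs are connected unless stated otherwise. They are counted up to isomorphisms preserving labels and port numbers. The number of independent cycles is $k(G)=|E|-|V|+1$.

Minors, treewidth and bandwidth refer to the underlying simple graph. Recall that the bandwidth is at most $b$ if the vertices can be listed so that neighbors are at most $b$ places apart. It is an upper bound on the treewidth.

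**Definition 1.** *A GWM with $d$ states is a set of tensors $\mathcal A_o\in(\mathbb C^d)^{\otimes n_o}$, $o\in O$. It computes*
$$f(G)=\sum_{s:E\to[d]}\ \prod_{v\in V}(\mathcal A_{\ell(v)})_{s(v,1),\dots,s(v,n_{\ell(v)})},$$
*where $s(v,i)$ is the state of the edge containing the port $(v,i)$. A* GWM distribution *on a family $\mathcal S$ is a function computed by a real GWM that is nonnegative on $\mathcal S$ and sums to $1$ over $\mathcal S$.*

The formula also applies to disconnected graphs, and it is multiplicative over components. On connected graphs, direct sums of models add their functions and Kronecker products multiply them [3]. Scaling all tensors by $t$ multiplies $f(G)$ by $t^{|V|}$.

**Definition 2.** *A family is* polarized *if the ports of the symbols can be given signs so that every edge of every graph in the family joins opposite signs.*

**Definition 3.** *A* covering map *from $H$ to $G$ is a label-preserving map $\phi$ on vertices that sends each edge $\{(u,i),(v,j)\}$ to an edge $\{(\phi u,i),(\phi v,j)\}$. Its fibers have a common size $n$, and $H$ is then an $n$-fold* covering *of $G$.*

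A covering map, and in particular an isomorphism, is determined by the image of one vertex. Hence the number $h_G(H)$ of covering maps from $H$ to $G$ is at most $|V(G)|$.

### 2.2 Random Coverings and Two Examples

Fix a graph $G$ with $k=k(G)\ge1$. Choose a spanning tree and orient the other edges $e_1,\dots,e_k$. For $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)\in\mathfrak S_n^k$, build $G_{\boldsymbol\sigma}$ from $n$ copies of the tree by joining the tail of $e_j$ in copy $i$ to the head of $e_j$ in copy $\sigma_j(i)$.

This graph is connected exactly when $\boldsymbol\sigma$ generates a transitive group, and every $n$-fold covering arises in this way. Conjugating all $\sigma_j$ by the same permutation gives an isomorphic graph. A uniform $\boldsymbol\sigma$ is the standard random covering [2]. We set
$$P_n(f)=\Pr\big[G_{\boldsymbol\sigma}\text{ connected and }f(G_{\boldsymbol\sigma})\ne0\big],\qquad 
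L_n(f)=\mathbb E\big[\,|f(G_{\boldsymbol\sigma})|\,\mathbf 1_{G_{\boldsymbol\sigma}\text{ connected}}\big].$$

Contracting the tree edges of $G$ gives a matrix $\mathbf T$ acting on $(\mathbb C^d)^{\otimes k}$. Its rows are indexed by the states at the tails and its columns by the states at the heads. Then
$$f(G_{\boldsymbol\sigma})=t_{\mathbf T}(\boldsymbol\sigma):=\sum_{x_1,\dots,x_k\in[d]^n}\ \prod_{i=1}^n\mathbf T_{(x_1(\sigma_1i),\dots,x_k(\sigma_ki)),\,(x_1(i),\dots,x_k(i))}.\tag{1}$$

**Example 1.** Suppose that the vertices of $G$ have distinct labels, for instance that $G$ is one vertex with $k$ loops. Take states in $\mathbb Z/d$. Let each tensor be the indicator that all its ports carry a common state $a$, except that the tail of $e_1$ carries $a+1$. Then $f(G_{\boldsymbol\sigma})$ counts the words $x$ with $x\circ\sigma_1=x+1$ and $x\circ\sigma_j=x$ for $j\ge2$.

Such a word uses all letters equally often. If $d$ divides $n$, there are $B=n!/(n/d)!^d\ge d^n/(n+1)^d$ balanced words, and each satisfies the $k$ equations with probability $B^{-k}$. A solution exists when $\sigma_1$ is an $n$-cycle and the other $\sigma_j$ are trivial. Thus
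$$0<P_n(f)\le B^{1-k}\le(n+1)^{d(k-1)}\,d^{-(k-1)n}.$$

**Example 2.** Let $G$ be one vertex with $k$ loops, and let $\mathbf T$ be the identity. Then $f(G)=d^k$ and $f(G_{\boldsymbol\sigma})=\prod_jd^{c(\sigma_j)}$, where $c$ counts cycles. Hence $L_n(f)\le\binom{n+d-1}{n}^k$, which is polynomial in $n$.

We show next that no cancellation can improve on the exponential rates of these two examples.

## 3 Counting the Coverings in the Support

### 3.1 Two Inequalities on the Symmetric Group

Let $W_d(n)$ be the space of functions on $\mathfrak S_n$ spanned by the indicators $\sigma\mapsto\mathbf 1[y=x\circ\sigma]$, for $x,y\in[d]^n$. By (1), $f(G_{\boldsymbol\sigma})$ belongs to $W_d(n)$ as a function of each $\sigma_j$. The space is stable under left and right translations. Prescribing $t$ values of $\sigma$ leaves a function in $W_d(n-t)$, after renumbering the remaining arguments and values.

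For $F\in W_d(n)$, $\sigma\in\mathfrak S_n$ and a set $I\subseteq[n]$ of size $d+1$, we have
$$\sum_{\pi\in\mathfrak S_I}\operatorname{sgn}(\pi)F(\sigma\pi)=0.\tag{2}$$
Indeed, $x\circ\sigma$ takes the same value at two points $a,b\in I$, so the terms $\pi$ and $(a\,b)\pi$ cancel for each indicator. This relation is classical. See [7] for an account of $W_d(n)$, and [6] for the use of such relations to characterize partition functions.

Meshulam's uncertainty principle [10], with $\dim W_d(n)\le d^{2n}$, shows that a nonzero $F$ has at least $n!/d^{2n}$ nonzero values. We determine the exact minimum. Put
$$\Phi_d(n)=\prod_{m=1}^n\lceil m/d\rceil\ \ge\ n!/d^n.$$

**Lemma 1.** *Let $F\in W_d(n)$ and $F(\tau)\ne0$.*

*(i) The support of $F$ has at least $\Phi_d(n)$ elements. This bound is attained for all $n$ and $d$.*

*(ii) The support contains a permutation with at most $d$ cycles, each of which is, as a set, a union of cycles of $\tau$.*

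*Proof.* (i) We use induction on $n$, the case $n\le1$ being trivial. After a translation, $F(\mathrm{id})\ne0$. Let $N(i)=\{\sigma(i):F(\sigma)\ne0\}$, so that $i\in N(i)$.

Suppose that $|N(i)|<n/d$ for all $i$. As in the greedy proof of Turán's theorem, we can then choose points $i_1,\dots,i_{d+1}$ with
$$i_t\notin N(i_1)\cup\dots\cup N(i_{t-1}).$$
They are distinct. By (2), $F(\pi)\neq0$ for some nontrivial permutation $\pi$ of these points. If $i_s$ is the first point moved by $\pi$, then $\pi(i_s)=i_t$ with $t>s$. This gives $i_t\in N(i_s)$, a contradiction.

So $|N(i)|\ge\lceil n/d\rceil$ for some $i$. For each $j\in N(i)$, prescribing $\sigma(i)=j$ leaves a nonzero element of $W_d(n-1)$, which has at least $\Phi_d(n-1)$ nonzero values. The bound follows. It is attained by $\mathbf 1[x=x\circ\sigma]$, where $x$ uses the $d$ letters as equally as possible.

(ii) If $\tau$ has more than $d$ cycles, let $I$ consist of one point from each of $d+1$ of them. By (2), $F(\tau\pi)\ne0$ for some nontrivial $\pi\in\mathfrak S_I$. In the product $\tau\pi$, each cycle of $\pi$ merges the cycles of $\tau$ that it meets. The number of cycles drops, and we repeat. □

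The second inequality controls the size of the values.

**Lemma 2.** *For $n\geq1$ and $F\in W_d(n)$,*
$$\frac1{n!}\sum_\sigma|F(\sigma)|\ \ge\ \frac{\max|F|}{d^n\min(n^d,2^n)}.$$

*Proof.* After a translation, the maximum is attained at the identity. Let $\bar F$ be the average of $F$ under conjugation. Then $\bar F(\mathrm{id})=F(\mathrm{id})$ and $\sum|\bar F|\le\sum|F|$.

For a set partition $Q$ of $[n]$, let $\bar F(Q)$ be the value of $\bar F$ on the permutations whose cycles are the blocks of $Q$. Write $Q\ge R$ if $Q$ is coarser than $R$. If the blocks of $Q$ contain $d_1,\dots,d_s$ blocks of $R$, the Möbius function of the partition lattice is $\mu(R,Q)=\prod_j(-1)^{d_j-1}(d_j-1)!$. We claim that
$$\bar F(\mathrm{id})=\sum_{R:\,|R|\le d}\ \sum_{Q\ge R}\mu(R,Q)\,\bar F(Q).\tag{3}$$

First consider, for a $d\times d$ matrix $\mathbf M$ with eigenvalues $z_1,\dots,z_d$, the class function
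$$F_{\mathbf M}(\sigma)=\sum_{x\in[d]^n}\prod_i\mathbf M_{x(\sigma i),x(i)}=\prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}\mathbf M^{|c|}.$$
Let $m(R)$ be the sum of $\prod_iz_{x(i)}$ over the words $x$ whose nonempty level sets form $R$. Then $F_{\mathbf M}(Q)=\sum_{R\ge Q}m(R)$, and $m(R)=0$ when $|R|>d$. Möbius inversion gives (3) for $F_{\mathbf M}$.

Now view $F_{\mathbf M}(\sigma)$ as a polynomial in the entries of $\mathbf M$. The coefficient of $\prod_i\mathbf M_{y(i),x(i)}$ is the sum of $\mathbf 1[y'=x'\circ\sigma]$ over the distinct simultaneous rearrangements $(x',y')$ of $(x,y)$. This is a positive multiple of the conjugation average of $\mathbf 1[y=x\circ\sigma]$. Hence (3) holds for these averages, and for $\bar F$ by linearity.

A partition with block sizes $b_1,\dots,b_s$ is the cycle partition of $\prod_j(b_j-1)!$ permutations. Spreading its coefficient evenly among them turns (3) into $\bar F(\mathrm{id})=\sum_\sigma a(\sigma)\bar F(\sigma)$, with $a(\sigma)=0$ when $s>d$. A block of size $b$ splits into $t$ parts in at most $t^b/t!$ ways. Therefore
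$$|a(\sigma)|\le\sum_{\substack{d_1,\dots,d_s\ge1\\ d_1+\dots+d_s\le d}}\ \prod_{j=1}^s\frac{d_j^{\,b_j-1}}{(b_j-1)!}\ \le\ \binom ds\frac{d^{\,n-s}}{(n-s)!}\ \le\ \binom ns\frac{d^n}{n!}.$$
In the middle step, the sum has $\binom ds$ terms, and each is bounded by the multinomial theorem. Finally, $\binom ns\le\min(n^d,2^n)$ for $s\le d$. □

Both bounds multiply. If a function on a product of symmetric groups lies in $W_d$ in each variable, we can apply Lemma 1(i) or Lemma 2 to one variable at a time.

### 3.2 The Sharp Rates

**Theorem 1.** *Let $k=k(G)\ge1$, and let $f$ be a linear combination of functions computed by GWMs with at most $d$ states. If $f$ is nonzero on some $n$-fold covering of $G$, then*
$$P_n(f)\ \ge\ n^{-2d}\,d^{-(k-1)n}.$$

Applying Lemma 1(i) to all $k$ permutations would give only $d^{-kn}$, and would count disconnected graphs. We use the first permutation to secure connectivity, and then let it vary by conjugation.

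*Proof.* By linearity, $f(G_{\boldsymbol\sigma})$ is defined for all $\boldsymbol\sigma$, lies in $W_d(n)$ in each variable, and is invariant under simultaneous conjugation.

Take a transitive $\boldsymbol\tau$ with $f(G_{\boldsymbol\tau})\ne0$. By Lemma 1(ii), we may assume that $\tau_1$ has at most $d$ cycles, since merging cycles preserves transitivity. Choose at most $d-1$ arcs $i\mapsto\tau_j(i)$, with $j\ge2$, that connect these cycles. Let $t_j$ be the number of arcs taken from $\tau_j$.

Every $\boldsymbol\sigma$ that has $\sigma_1=\tau_1$ and contains the chosen arcs is transitive. By Lemma 1(i), the number of these tuples with $f(G_{\boldsymbol\sigma})\ne0$ is at least
$$\prod_{j=2}^k\Phi_d(n-t_j)\ \ge\ n^{-(d-1)}\,(n!/d^n)^{k-1}.$$
By conjugation, the same lower bound holds for the transitive tuples in the support whose first coordinate is any given conjugate of $\tau_1$.

A permutation commuting with $\tau_1$ is determined by the image of one point in each cycle. So $\tau_1$ has at least $n!/n^d$ conjugates. Multiplying the two counts and dividing by $n!^k$ proves the theorem. □

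By Example 1, the bound is optimal up to a factor polynomial in $n$, for all $d$ and $k$. Applied to a difference, it shows that two $d$-state models that disagree on one $n$-fold covering disagree on a fraction at least $n^{-2d}d^{-(k-1)n}$ of them. Lemma 1 and Theorem 1 hold over any field, with the same proofs.

**Theorem 2.** *If $f$ is computed by a complex GWM with $d$ states and $k=k(G)\ge1$, then*
$$\limsup_{n\to\infty}L_n(f)^{1/n}\ \ge\ |f(G)|/d^k.$$

*Proof.* Let $\mathbf M$ be the $d\times d$ matrix obtained by contracting all edges of $G$ except $e_1$, and let $\rho$ be its spectral radius. If $\gamma$ is an $n$-cycle, then $f(G_{(\gamma,\mathrm{id},\dots,\mathrm{id})})=\operatorname{tr}\mathbf M^n$.

The series $\sum_{n\ge1}z^n\operatorname{tr}\mathbf M^n=\sum_\lambda\lambda z/(1-\lambda z)$ has a pole at the inverse of each nonzero eigenvalue $\lambda$. Hence
$$\limsup_n|\operatorname{tr}\mathbf M^n|^{1/n}=\rho\ \ge\ |\operatorname{tr}\mathbf M|/d=|f(G)|/d.\tag{4}$$
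With probability $1/n$, the permutation $\sigma_1$ is an $n$-cycle, and then $G_{\boldsymbol\sigma}$ is connected. Applying Lemma 2 to $\sigma_2,\dots,\sigma_k$ gives
$$L_n(f)\ge n^{-1}\,|\operatorname{tr}\mathbf M^n|\,(n^dd^n)^{-(k-1)},$$
and (4) completes the proof. □

Example 2 gives equality. For nonnegative models, growth rates of averages over coverings underlie Vontobel's description of the Bethe partition function [12]. Theorem 2 requires no positivity.

### 3.3 Common Coverings

Leighton's theorem [9] states that finite graphs with the same universal covering have a common finite covering. Supports of GWMs have a similar property.

**Theorem 3.** *Let $f$ and $g$ be computed by complex GWMs.*

*(i) If each of $f$ and $g$ is nonzero on some covering of $G$, then so is $fg$.*

*(ii) If $f$ is nonzero on some covering of $G$, and $K$ is any covering of $G$, then $f$ is nonzero on some covering of $K$.*

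The proof uses the minimal canonical form of [1], and the familiar idea that tensor products preserve semistability. Let $\mathrm{GL}_d(\mathbb C)^k$ act on the matrices $\mathbf T$ by conjugation. We need three standard facts.

1. The functions $\mathbf T\mapsto t_{\mathbf T}(\boldsymbol\sigma)$ and the constants span the invariant polynomials (Schur–Weyl duality).
2. The orbit closure of $\mathbf T$ contains $0$ if and only if every invariant polynomial takes the same value at $\mathbf T$ and at $0$ [1, Theorem 2.9].
3. $\mathbf T$ has minimal Frobenius norm in its orbit if and only if it is a critical point of the squared norm on that orbit ([8]; [1, Theorem 2.5]).

*Proof.* A tree is its own only covering, so assume $k\ge1$. For Hermitian $\mathbf X$, the derivative of $\|e^{s\mathbf X}\mathbf Te^{-s\mathbf X}\|^2$ at $s=0$ is $2\operatorname{tr}\mathbf X(\mathbf T\mathbf T^*-\mathbf T^*\mathbf T)$. So $\mathbf T$ is critical exactly when $\mathbf T\mathbf T^*$ and $\mathbf T^*\mathbf T$ have the same partial trace onto each of the $k$ factors.

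Let $\mathbf T$ and $\mathbf T'$, with $d$ and $d'$ states, be such that neither $t_{\mathbf T}$ nor $t_{\mathbf T'}$ vanishes identically. Replace each matrix by a point of minimal norm in its orbit closure. This does not change the functions, and both matrices are now nonzero and critical.

View $\mathbf T\otimes\mathbf T'$ as a matrix on $(\mathbb C^{dd'})^{\otimes k}$. Partial traces commute with Kronecker products, so it is also nonzero and critical. By fact 3, its orbit closure avoids $0$. By facts 1 and 2, $t_{\mathbf T\otimes\mathbf T'}=t_{\mathbf T}\,t_{\mathbf T'}$ is nonzero at some $\boldsymbol\sigma$. Passing to a component of $G_{\boldsymbol\sigma}$ proves (i).

For (ii), write $K=G_{\boldsymbol\tau}$ with $\boldsymbol\tau\in\mathfrak S_m^k$, and take
$$\mathbf T'=\sum_{a\in[m]}\mathbf e_{(\tau_1a,\dots,\tau_ka)}\,\mathbf e_{(a,\dots,a)}^\top .$$
Then $t_{\mathbf T'}(\boldsymbol\sigma)$ counts the maps $x:[n]\to[m]$ with $x\circ\sigma_j=\tau_j\circ x$ for all $j$. It is nonzero at $\boldsymbol\tau$, and each such map gives a covering map $G_{\boldsymbol\sigma}\to K$. The argument above now applies. □

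## 4 Density Beyond Covering-Free Families

**Definition 4.** *A graph $G\in\mathcal S$ is* admissible *in $\mathcal S$ if there are a function $g$ computed by a real GWM and a constant $C$ such that $g(G)\ne0$ and, for every $n\ge1$, the sum of $|g(H)|$ over the $n$-fold coverings $H\in\mathcal S$ of $G$ is at most $C^n$.*

**Theorem 4.** *Let $\mathcal S$ be a polarized family. The $\|\cdot\|_1$-closure of the set of GWM distributions on $\mathcal S$ consists exactly of the distributions supported on admissible graphs. Moreover, for $G\in\mathcal S$:*

*(a) $G$ is admissible if, for some $C$ and all $n$, at most $C^n$ of its $n$-fold coverings lie in $\mathcal S$.*

*(b) $G$ is not admissible if $k(G)\ge2$ and, for every $b$, the family $\mathcal S$ contains all but finitely many coverings of $G$ of bandwidth at most $b$.*

*Proof.* A graph charged by a GWM distribution is admissible, with $C=1$. Hence limits of GWM distributions are supported on admissible graphs. For the converse, it suffices to approximate a distribution $p$ whose support is a finite set $\mathcal F$ of admissible graphs.

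As in [3], the function $h_G$ is computed on $\mathcal S$ by a GWM. Take the edges of $G$ as states, let $e(v,i)$ be the edge at the port $(v,i)$, and put
$$\mathcal A_o=\sum_{v:\,\ell(v)=o}\mathbf e_{e(v,1)}\otimes\dots\otimes\mathbf e_{e(v,n_o)}.$$
On $H\in\mathcal S$, this model counts the label-preserving maps that send the two ports of each edge of $H$ into one edge of $G$. The two images have opposite signs, so they are distinct and form that edge. These maps are therefore the covering maps.

For $G\in\mathcal F$, let $g_G$ witness admissibility and set $u_G=h_G\,g_G^2$. For a positive integer $N$, the function
$$f_N(H)=\sum_{G\in\mathcal F}N\left(\frac{p(G)}{N\,u_G(G)}\right)^{|V(H)|/|V(G)|}u_G(H)$$
is computed by a real GWM, namely a direct sum of $N$ scaled copies of the model of each $u_G$.

The term indexed by $G$ is nonnegative, equals $p(G)$ at $G$, and vanishes outside the coverings of $G$. Its mass on the $n$-fold coverings in $\mathcal S$ is at most $N(C'/N)^n$, where $C'$ does not depend on $n$ or $N$. Summing over $n\ge2$ shows that $f_N\ge p$ and that $\varepsilon_N:=\|f_N-p\|_1=O(1/N)$ for large $N$.

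It remains to normalize. The map $t\mapsto\sum_{H\in\mathcal S}t^{|V(H)|}f_N(H)$ is continuous on $[0,1]$ and goes from $0$ to $1+\varepsilon_N$. So some scaling of $f_N$ is a GWM distribution. It lies below $f_N$, so it is at distance $\varepsilon_N$ from $f_N$ and at most $2\varepsilon_N$ from $p$. This determines the closure.

For (a), take $g=1$.

For (b), let $g$ be computed by a GWM with $d$ states, with $g(G)\ne0$. Define $\mathbf M$ and $\rho>0$ as in (4), and fix $b\geq1$. Consider the tuples in which:

- $\sigma_1$ is the cycle $(1\,2\,\cdots\,n)$;
- $\sigma_2$ preserves each of the first $\lfloor n/b\rfloor$ blocks of $b$ consecutive integers and fixes the remaining points;
- all other $\sigma_j$ are trivial.

List the copies of the spanning tree in the order $1,n,2,n-1,\dots$. Copies joined by an edge are then at most $2b$ places apart. So these coverings have bandwidth at most $(2b+1)|V(G)|$, and they all lie in $\mathcal S$ for large $n$.

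The trees and the lifts of $e_1$ form a connected spanning subgraph that does not depend on $\sigma_2$. Hence, given $H$, the image of one vertex under an isomorphism $G_{\boldsymbol\sigma}\to H$ determines $\sigma_2$. Each $H$ therefore arises at most $n|V(G)|$ times.

Applying Lemma 2 to each block, the sum of $|g|$ over the $n$-fold coverings in $\mathcal S$ is at least
$$\frac{|\operatorname{tr}\mathbf M^n|}{n\,|V(G)|}\left(\frac{b!}{(2d)^b}\right)^{\lfloor n/b\rfloor}.$$
By (4), the upper limit of its $n$-th root is at least $\rho\,b!^{1/b}/(2d)$. This tends to infinity with $b$, so no bound $C^n$ can hold. □

With complex weights, polarization can be dropped from Theorem 4. In the model for $h_G$, give each edge its own copy of $\mathbb C^2$ and give its two ports the vectors $(1,\pm\mathrm i)/\sqrt2$. Then use $|g_G|^2$ in place of $g_G^2$.

**Corollary 1.**

*(i) GWM distributions are dense on every polarized family with at most $C^m$ graphs on $m$ vertices. This includes every polarized family that excludes a fixed minor.*

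*(ii) Let $\mathcal S$ be a polarized family closed under coverings. Alternatively, fix a polarization and a function $w\to\infty$, and let $\mathcal S$ consist of all polarized graphs of treewidth (or of bandwidth) at most $w(|V|)$. Then the closure of the GWM distributions consists exactly of the distributions supported on graphs with $k(G)\le1$. If all arities are at least $3$, there is no GWM distribution on $\mathcal S$.*

*(iii) For every function $\omega\to\infty$, there is an infinite polarized family with at most $\omega(m)^m$ graphs on $m$ vertices, for all large $m$, that carries no GWM distribution.*

*Proof.* (i) The first claim follows from Theorem 4(a). By [11], for each fixed minor there is a constant $c$ such that at most $m!\,c^m$ simple graphs on $[m]$ exclude it. Let $r$ be the largest arity. Each of these simple graphs underlies at most $\big(|O|\,(r(r+1))^r\big)^m$ graphs over $O$, as we choose a label for each vertex and a partner for each port. A connected graph over $O$ has at most $m$ automorphisms, so each isomorphism class is counted at least $(m-1)!$ times. The number of classes is thus at most exponential.

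(ii) A graph with $k(G)\le1$ has at most one $n$-fold covering, so Theorem 4(a) applies to it. Theorem 4(b) applies to all other graphs. If all arities are at least $3$, then $|E|>|V|$, so $k(G)\ge2$ for every graph.

(iii) Take one symbol with two positive and two negative ports, and all polarized graphs of bandwidth at most $w(|V|)$. In a suitable vertex order, each positive port has at most $4w(m)+2$ possible partners. So there are at most $(4w(m)+2)^{2m}$ graphs on $m$ vertices. Choose $w\to\infty$ with $(4w+2)^2\le\omega$ eventually, and apply (ii). The family is infinite, since it contains the coverings $G_{(\gamma,\mathrm{id})}$ of a one-vertex graph for all long cycles $\gamma$. □

Lemma 2 also gives the order of the number of states needed in a covering-free case.

**Corollary 2.** *Suppose that all arities are at least $3$. Fix a polarization, and let $\mathcal S$ consist of all polarized graphs with $m$ vertices. For each $G=(V,E,\ell)\in\mathcal S$, a GWM distribution with $|E|$ states gives $G$ probability $1$. Any GWM distribution giving $G$ probability at least $1/2$ has at least $|E|/66$ states.*

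*Proof.* For the upper bound, scale $h_G$. For the lower bound, note that $k=k(G)$ satisfies $k\ge|E|/3$ and $m\le2k$. Keep a spanning tree of $G$, and rematch the $k$ remaining positive ports with the $k$ remaining negative ports in all possible ways. The values of a $d$-state model on these graphs form an element of $W_d(k)$. As in the proof of Theorem 4(b), each graph arises at most $m$ times. Lemma 2, with $k!\ge(k/e)^k$ and $2m\le4^k$, gives
$$1\ \ge\ \frac{k!}{2m\,(2d)^k}\ \ge\ \Big(\frac{k}{8ed}\Big)^k.$$
Hence $d\ge k/(8e)\ge|E|/66$. □

## 5 Conclusion

We have found the optimal exponential rates for the share of coverings that a GWM must charge and for its mean absolute value on them. For polarized families, exponential growth is the threshold up to which a bound on the number of graphs guarantees density.

One question remains open. For $d\ge2$, the extremal model of Example 1 vanishes on $G$ itself. Under the stronger hypothesis $f(G)\ne0$, we do not know whether $P_n(f)$ can decay exponentially, or whether $\limsup_n P_n(f)^{1/n}=1$ always holds.
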